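# The possible limit laws in the almost sure central limit theorem for vector martingales with nuisance components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M$ be a vector martingale with bracket $Q$. We study the logarithmic averages of $k$ standardized coordinates of $Q^{-1}M$, the remaining coordinates being a nuisance. We assume a Lyapunov condition on the jumps, a bound on the logarithmic growth of the nuisance bracket and, if $k\ge2$, a regular matrix normalization of the coordinates of interest. The full bracket need not stabilize. We prove that the possible almost sure limit laws form exactly a sublevel set of the Donsker–Varadhan functional of an Ornstein–Uhlenbeck process. For $k=1$ this set is a Fisher information ball around the Gaussian law. We deduce the optimal quadratic strong law in this setting, and apply the results to least squares under adaptive sampling.

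## 1. Introduction

### 1.1. Motivation

Let $(S_n)$ be a centred random walk with unit variance. Brosamler [3] and Schatte [19] proved that the measures $(\log n)^{-1}\sum_{i\le n}i^{-1}\delta_{S_i/\sqrt i}$ converge almost surely to the standard Gaussian law $\gamma$. This is the almost sure central limit theorem (ASCLT). The convergence of the second moments of these measures is the quadratic strong law (QSL).

Versions for scalar martingales are due to Chaabane [4] and Lifshits [16]. Vector martingales were treated by Chaabane, Maâouia and Touati [6] in discrete time, and by Chaabane and Kebaier [5] in the quasi-left-continuous case. Bercu, Cénac and Fayolle [1] obtained the convergence of higher moments. These vector results assume that the *whole* bracket converges after normalization. So does the asymptotic normality theorem of Lai and Wei [14] for least squares. As observed in [1], such an assumption avoids much of the difficulty of the vector problem.

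In statistics, a martingale $M$ with bracket $Q$ enters through the estimation error $Q^{-1}M$, and often only a few coordinates of this error are of interest. Under adaptive sampling, $Q$ need not stabilize. The general results then available are bounds, such as $M^*Q^{-1}M=O(\log\det Q)$ in [14] and the recent inequalities of [7, 22]. Khamaru et al. [12] show that, at a given sample size $n$ in dimension $d$, adaptivity can multiply the standardized squared error of a single coordinate by a factor of order $d\log n$; see also [17]. To our knowledge, the limit laws that can occur have not been determined.

We determine them here, under the hypotheses of Section 3. The nuisance coordinates matter only through one number $r$, which compares the logarithmic growth of their information with that of the coordinates of interest. For one coordinate, the possible limit laws are exactly

$$
\mu=f^2\gamma\qquad\text{with}\qquad \int f^2\,d\gamma=1,\quad \int (f')^2\,d\gamma\le r .
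$$

The functional on the right is, up to a factor $2$, the Donsker–Varadhan rate function [8] of the Ornstein–Uhlenbeck process. Such rate functions are known to govern the large deviations from the ASCLT [10, 18]. Here the functional describes behaviour of probability one.

The error on the nuisance acts as a drift on the coordinates of interest. An inequality going back to [14, 21], which also underlies the QSL of [5], bounds the energy of this drift. Conversely, we construct a feedback that turns all the available energy into any prescribed drift.

### 1.2. Estimation of one coefficient in an adaptive regression

Consider the model $y_n=\langle\theta,\Phi_n\rangle+\varepsilon_n$ with $\theta\in\mathbb R^d$ and $d\ge2$. The regressor $\Phi_n$ is $\mathcal F_{n-1}$-measurable, and $(\varepsilon_n)$ is a martingale difference sequence with conditional variance $1$. Let $Q_n=\sum_{i\le n}\Phi_i\Phi_i^*$, let $\hat\theta_n$ be the least squares estimator, and put

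$$
Z_n=\sqrt n\,(\hat\theta_{n,1}-\theta_1),\qquad \lambda_n=\frac1{\log n}\sum_{i\le n}\frac1i\,\delta_{Z_i},
$$

with $Z_n=0$ while $Q_n$ is singular. We call the model *regular* if, almost surely:

- **(R1)** $\sup_n\mathbb E[|\varepsilon_n|^{2+\delta}\mid\mathcal F_{n-1}]<\infty$ for some $\delta>0$, and $\Phi_n^*Q_n^{-1}\Phi_n\to0$;
- **(R2)** every eigenvalue of $Q_n$ is $n^{1+o(1)}$, and $n(Q_n^{-1})_{11}\to1$.

Thus the usual standard error of $\hat\theta_{n,1}$ is asymptotically deterministic, and $Z_n$ is asymptotically the studentized error.

**Theorem 1.1.** *For a probability measure $\mu$ on $\mathbb R$, the following are equivalent.*

1. *$\mu=f^2\gamma$ for some $f\in H^1(\gamma)$ with $\int(f')^2d\gamma\le d-1$.*
2. *$\lambda_n\Rightarrow\mu$ almost surely in some regular model of dimension $d$.*
3. *$Z_n$ converges in law to $\mu$ in some regular model of dimension $d$.*

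*In 2 and 3 the noise can be taken i.i.d. Gaussian. In every regular model, almost surely, $(\lambda_n)$ is tight and all its limit points satisfy 1.*

For example, take the nominal 95% confidence interval for $\theta_1$. If $d\le4$, its logarithmic frequency of coverage has a positive lower bound, valid for all regular models. If $d\ge5$, this frequency can be zero.

Section 2 fixes the notation. The main results are stated in Section 3 and proved in Section 4. Section 5 treats the regression model, and two lemmas are proved in Section 6.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $^*$ for transposition, and $|x|_S^2=x^*Sx$. The standard Gaussian law is denoted by $\gamma$ in every dimension.

Let $M$ be an adapted càdlàg process in $\mathbb R^d$ such that $M-M_0$ is a locally square integrable martingale. Let $\nu$ be the compensator of its jump measure (see [11]). We do not assume quasi-left-continuity, so discrete time is included. Put $Q_t=Q_0+\langle M\rangle_t$, where $Q_0$ is positive definite and $\mathcal F_0$-measurable.

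Fix $1\le k\le d$, and let $E$ be the $d\times k$ matrix formed by the first $k$ basis vectors. Define

$$
\xi_t=E^*Q_t^{-1}M_t,\qquad P_t=E^*Q_t^{-1}E,\qquad A_t=\log\frac{\det P_0}{\det P_t},\qquad \tau_t=\log\frac{\det Q_t}{\det Q_0}.
$$

In a regression, $\xi_t$ is the error on the parameters of interest and $P_t$ is its nominal covariance. If $Q'_t$ is the lower right block of $Q_t$ of size $d-k$, Schur's formula gives $\tau_t-A_t=\log(\det Q'_t/\det Q'_0)$. Both $A$ and $\tau-A$ are nondecreasing.

We use four known results.

**(F1)** [15] A real locally square integrable martingale $N$ satisfies $N_t=o(\langle N\rangle_t)+O(1)$ a.s.

**(F2)** Let $1<p\le2$, and let $W(s,z)$ be a predictable function with $W(s,0)=0$. Suppose that $\int_0^t\!\int|W|\,d\nu$ and $I_t=\int_0^t\!\int|W|^p\,d\nu$ are finite for all $t$. Then

$$
\sum_{s\le t}W(s,\Delta M_s)-\int_0^t\!\!\int W\,d\nu=o(I_t)+O(1)\quad\text{a.s.}
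$$

This is Chow's strong law. The compensated sum of $W/(1+I)$ is bounded in $L^p$, and Kronecker's lemma applies.

**(F3)** Let $S$ be positive definite, $\pi$ a probability measure on $\mathbb R^k$, and $b\in L^2(\pi;\mathbb R^k)$. Suppose that $\int(\frac12\operatorname{tr}(S\nabla^2\varphi)+\langle b,\nabla\varphi\rangle)\,d\pi=0$ for all $\varphi\in C_c^\infty$. Then $\pi$ has a density whose square root belongs to $H^1(\mathbb R^k)$ [2]. Moreover, on every bounded time interval, the equation $dx=b(x)\,ds+S^{1/2}dw$ has a weak solution whose marginals all equal $\pi$ [20, Theorem 2.5].

**(F4)** (Doob's theorem [9, 13].) Suppose that a Markov process has an invariant probability measure $\pi$ and that its time-one transition laws are mutually equivalent. Then its law converges to $\pi$ in total variation, from every initial law.

## 3. Statement of the main results

Let $r\ge0$ be a constant. All limits in the following hypotheses are almost sure.

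- **(H1)** $A_t\to\infty$ and $\limsup_t\tau_t/A_t\le1+r$.
- **(H2)** $\Delta A_t\to0$ and, for some $\delta\in(0,1]$, the process $\int_0^t\!\int|Q_s^{-1/2}z|^{2+\delta}\,\nu(ds,dz)$ is finite and is $o(\tau_t)$.
- **(C)** There is a predictable càdlàg process $V$ of invertible $k\times k$ matrices such that
$$
dV_t=V_{t-}U_t\,dA_t,\qquad U_t\to U,\qquad C_t:=V_t^*P_tV_t\to I .
$$
Here $(U_t)$ is predictable and locally bounded, $U$ is deterministic, and $S=U+U^*$ is positive definite.

Condition (C) is modelled on the normalization of [5], but it concerns $P$ alone. Taking determinants shows that $\operatorname{tr}S=1$.

**Remarks.**

1. For $k=1$, condition (C) is automatic when $\Delta A_t\to0$: take $V=P^{-1/2}$ and $U=1/2$.
2. Hypothesis (H2) is automatic for continuous martingales. For one coordinate of a continuous martingale, (H1) is therefore the only assumption.
3. Let $M$ be the integral of a locally bounded predictable vector $\Phi$ against a centred Lévy process with a moment of order $2+\delta$. Under (H1), hypothesis (H2) holds if $\Phi_t^*Q_t^{-1}\Phi_t\to0$.

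We study

$$
X_t=V_t^*\xi_t,\qquad \mu_t=\frac1{A_t}\int_0^t\delta_{X_{s-}}\,dA_s .
$$

Let $L\varphi=\frac12\operatorname{tr}(S\nabla^2\varphi)-\langle Ux,\nabla\varphi\rangle$. This is an Ornstein–Uhlenbeck generator with invariant law $\gamma$. For a probability measure $\mu$ on $\mathbb R^k$, put

$$
\mathcal E(\mu)=\sup_{\varphi\in C_c^\infty}\int\bigl(2L\varphi-|\nabla\varphi|_S^2\bigr)\,d\mu,\qquad \mathcal K_r=\{\mu:\mathcal E(\mu)\le r\}.
$$

For $k=1$, Lemma 4.1 gives

$$
\mathcal K_r=\Bigl\{f^2\gamma:\ f\in H^1(\gamma),\ \int f^2d\gamma=1,\ \int(f')^2d\gamma\le r\Bigr\}. \tag{1}
$$

### 3.1. The almost sure limit laws

**Theorem 3.1.** *Assume* (H1), (H2) *and* (C). *Almost surely, $(\mu_t)$ is tight as $t\to\infty$ and all its limit points belong to $\mathcal K_r$.*

Every element of $\mathcal K_r$ occurs. One nuisance coordinate suffices, with continuous paths and a deterministic normalization.

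**Theorem 3.2.** *Let $d>k$ and $r>0$. Let $U$ be such that $S=U+U^*$ is positive definite with trace $1$, and let $\mu\in\mathcal K_r$. There is a continuous local martingale $M$ in $\mathbb R^d$, with $M_0=0$ and $Q_0=I$, such that*

$$
A_t=t,\qquad V_t=e^{tU},\qquad C_t=I,\qquad \tau_t/t\to1+r\quad\text{a.s.},
$$

*and, almost surely,*

$$
\mu_t\Rightarrow\mu,\qquad \int|x|_S^2\,d\mu_t\to\int|x|_S^2\,d\mu .
$$

*Moreover, the law of $X_t$ converges to $\mu$ in total variation.*

### 3.2. The associated quadratic strong law

Put $v_\pm=(\sqrt{1+r}\pm\sqrt r)^2$.

**Theorem 3.3.** *Assume* (H1), (H2) *and* (C). *Almost surely,*

$$
v_-\le\liminf_{t\to\infty}\frac1{A_t}\int_0^t|X_{s-}|_S^2\,dA_s\le\limsup_{t\to\infty}\frac1{A_t}\int_0^t|X_{s-}|_S^2\,dA_s\le v_+ .
$$

*If $d>k$ and $r>0$, then for every admissible $U$ each point of $[v_-,v_+]$ is the almost sure limit for some martingale satisfying these hypotheses. If $r=0$, then $\mu_t\Rightarrow\gamma$ and $\int xx^*d\mu_t\to I$ almost surely.*

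Under (H2) and (C), the Gaussian ASCLT and QSL thus survive any nuisance with $\log\det Q'_t=o(A_t)$. Theorem 3.2 shows that $o(A_t)$ cannot be replaced by any positive multiple of $A_t$.

The non-Gaussian limits of [5] have a different origin. They come from large jumps or from a random limit of the normalized bracket, which (H2) and (C) exclude.

### 3.3. Limits in law

**Corollary 3.4.** *Assume* (H1), (H2) *and* (C). *Suppose that $\log\det P_t+a_t\to0$ a.s. for a deterministic nondecreasing càdlàg function $a$. If $X_t$ converges in law to $\mu$, then $\mu\in\mathcal K_r$. If $d>k$ and $r>0$, every element of $\mathcal K_r$ arises in this way.*

## 4. Proofs of the main results

Asymptotic relations between random quantities are understood almost surely. Let $\mathcal T$ be the space of smooth functions on $\mathbb R^k$ with bounded Hessian. The following lemma is proved in Section 6.

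**Lemma 4.1.** *A probability measure $\mu$ belongs to $\mathcal K_r$ if and only if it has a finite second moment and there is a vector field $h$ such that $\int|h|^2d\mu\le r$ and*

$$
\int\bigl(L\varphi+\langle S^{1/2}h,\nabla\varphi\rangle\bigr)\,d\mu=0\qquad(\varphi\in\mathcal T). \tag{2}
$$

*The set $\mathcal K_r$ is convex and weakly compact. Its elements have densities and satisfy $v_-\le\int|x|_S^2d\mu\le v_+$. Finally, $\mathcal K_0=\{\gamma\}$, and* (1) *holds when $k=1$.*

### 4.1. Proof of Theorem 3.1

#### 4.1.1. The available energy

The process $R=-Q^{-1}$ is predictable and nondecreasing. As inequalities between measures,

$$
0\le dR-Q^{-1}dQ\,Q^{-1}\le\Delta\tau\,dR,\qquad \operatorname{tr}(Q^{-1}dQ)\le d\tau. \tag{3}
$$

These are equalities for the continuous parts. At a jump, put $b=Q^{-1/2}\Delta Q\,Q^{-1/2}$. Then $0\le b<I$, $Q^{1/2}\Delta R\,Q^{1/2}=b(I-b)^{-1}$, and $\operatorname{tr}b\le-\log\det(I-b)=\Delta\tau$. This proves (3).

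Set $D_t=\int_0^tM_{s-}^*\,dR_s\,M_{s-}$. The next lemma is a form of the inequality of [14, 21].

**Lemma 4.2.** $|X_t|^2+D_t\le(1+r+o(1))A_t$.

*Proof.* Since $Q$ is predictable, integration by parts gives

$$
M_t^*Q_t^{-1}M_t+D_t=M_0^*Q_0^{-1}M_0+2\int_0^tM_-^*Q^{-1}dM+\int_0^t\operatorname{tr}(Q^{-1}d[M]).
$$

By (3), the martingale term has bracket at most $4D_t$, so it is $o(D_t)+O(1)$ by (F1). Apply (F2) with $W=|Q_s^{-1/2}z|^2$ and $p=1+\delta/2$. The last integral is then $\int_0^t\operatorname{tr}(Q^{-1}dQ)+o(\tau_t)\le(1+o(1))\tau_t$. Finally, $\|V_t^*E^*Q_t^{-1/2}\|^2=\|C_t\|$, so $|X_t|^2\le\|C_t\|\,M_t^*Q_t^{-1}M_t$. We conclude by (H1) and (C). ∎

#### 4.1.2. The dynamics of $X$

Two integrations by parts give $X=X_0+N+J$, where

$$
dN=V^*E^*Q^{-1}dM,\qquad dJ=dH+U_t^*X_-\,dA,\qquad dH=-V^*E^*dR\,M_- .
$$

Put

$$
d\Sigma=V^*E^*dR\,EV=-V^*dP\,V,\qquad \Theta_t=\int_0^t(1+|X_{s-}|^2)\,dA_s .
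$$

The matrix measure $dR$ is nonnegative. By the Cauchy–Schwarz inequality, for any vector process $g$,

$$
2|g^*dH|\le g^*d\Sigma\,g+dD,\qquad |\Delta H|^2\le\operatorname{tr}(\Delta\Sigma)\,\Delta D. \tag{4}
$$

**Lemma 4.3.**

(a) *$d\Sigma=S_t\,dA-dC$ with $S_t\to S$, and $\operatorname{tr}d\Sigma\le2\,dA$ for large $t$.*

(b) *$\int_0^t(1+|X_-|)\,|dJ|=O(\Theta_t)$ and $\sum_{s\le t}|\Delta J_s|^2=o(\Theta_t)$.*

(c) *For every bounded predictable matrix process $F$,*
$$
\int_0^t\operatorname{tr}(F\,d[X])=\int_0^t\operatorname{tr}(F\,d\Sigma)+o(\Theta_t).
$$
*In particular, $\operatorname{tr}[X]_t=O(\Theta_t)$.*

(d) *$\sum_{s\le t}\min(|\Delta X_s|^2,|\Delta X_s|^3)=o(\Theta_t)$.*

(e) *If $g$ is predictable and $\sup_s|g_s|/(1+|X_{s-}|)<\infty$, then $\int_0^tg^*dN=o(\Theta_t)$.*

*Proof.* (a) Differentiating $C=V^*PV$ gives the identity, with

$$
S_t=U_t^*C_{t-}+C_{t-}U_t+U_t^*C_{t-}U_t\,\Delta A_t .
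$$

Also $\operatorname{tr}d\Sigma\le\|C\|\operatorname{tr}(-P^{-1}dP)$. The measure $\operatorname{tr}(-P^{-1}dP)$ has the same continuous part as $dA$, and its atoms are at most $e^{\Delta A}-1$. The bound follows because $C_t\to I$ and $\Delta A_t\to0$.

(b) Apply (4) with $g$ equal to $1+|X_-|$ times a basis vector, and use (a) and $D=O(A)$. This gives the first estimate. For large $s$, the quantity $|\Delta J_s|^2$ is at most a constant times $\Delta A_s(\Delta D_s+|X_{s-}|^2\Delta A_s)$. This gives the second.

(c) By (3), $0\le d\Sigma-d\langle N\rangle\le\Delta\tau\,d\Sigma$. Since $\operatorname{tr}\Delta\Sigma\to0$, the variation of $\Sigma-\langle N\rangle$ on $[0,t]$ is $o(\tau_t)=o(A_t)$. Next,

$$
|\Delta N|^2\le\|C\|\,|Q^{-1/2}\Delta M|^2. \tag{5}
$$

Hence (F2) and (H2) give $\int_0^t\operatorname{tr}\bigl(F\,d([N]-\langle N\rangle)\bigr)=o(A_t)$. In particular, $\operatorname{tr}[N]_t=O(A_t)$. By (b) and the Cauchy–Schwarz inequality, the variation of $[X]-[N]$ is $o(\Theta_t)$.

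(d) Write $\varrho=|Q_s^{-1/2}z|$ and $W=\min(\varrho^2,\varrho^3)$. Both $W$ and $W^{1+\delta/2}$ are at most $\varrho^{2+\delta}$. By (F2), (H2) and (5), $\sum_{s\le t}\min(|\Delta N_s|^2,|\Delta N_s|^3)=o(A_t)$. Combine this with (b).

(e) Since $d\langle N\rangle\le d\Sigma$, the integral has bracket $O(\Theta_t)$. Apply (F1). ∎

The measure $d\Sigma$ may have rank one and oscillate rapidly. The next lemma nevertheless allows us to replace it by $S\,dA$.

**Lemma 4.4.** *Let $G$ be a real predictable càdlàg process of locally finite variation, with $G_t\to0$. For $F\in\mathcal T$,*

$$
\int_0^tF(X_{s-})\,dG_s=o(\Theta_t).
$$

*Proof.* The integral equals $G_tF(X_t)-G_0F(X_0)-\int_0^tG\,dF(X)$. By Lemma 4.2, $F(X_t)=O(A_t)$. By Itô's formula and Lemma 4.3(b),(c), the process $F(X)-\int\nabla F(X_-)^*dN$ has variation $O(\Theta_t)$. The integral of $G$ against it is therefore $o(\Theta_t)$. The remaining stochastic integral is $o(\Theta_t)$ by Lemma 4.3(e). ∎

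#### 4.1.3. A fundamental inequality

Let $\psi(x)=\varphi(x)+\alpha|x|^2/2$, with $\varphi\in C_c^\infty$ and $0<\alpha\le1$. Write Itô's formula for $\psi(X)$ with the full bracket $[X]$ in the second order term. The remainder at a jump is at most a constant times $\min(|\Delta X|^2,|\Delta X|^3)$. Lemma 4.3(c),(d),(e) gives

$$
2\psi(X_t)=2\int_0^t\nabla\psi^*dH+2\int_0^t\langle U^*X_-,\nabla\psi\rangle\,dA+\int_0^t\operatorname{tr}(\nabla^2\psi\,d\Sigma)+o(\Theta_t),
$$

where the derivatives are evaluated at $X_-$.

By (4), the first term on the right is at least $-D_t-\int_0^t\nabla\psi^*d\Sigma\,\nabla\psi$. The entries of $\nabla^2\psi-\nabla\psi\nabla\psi^*$ belong to $\mathcal T$. By Lemma 4.3(a), and Lemma 4.4 applied to the entries of $C-I$, we may replace $d\Sigma$ by $S\,dA$ at a cost $o(\Theta_t)$. Lemma 4.2 bounds $2\psi(X_t)+D_t$. We obtain

$$
\int\Bigl(\operatorname{tr}(S\nabla^2\psi)+2\langle U^*x,\nabla\psi\rangle-|\nabla\psi|_S^2\Bigr)\,d\mu_t\le1+r+o(\Theta_t/A_t). \tag{6}
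$$

#### 4.1.4. End of the proof

First take $\varphi=0$ and $\alpha<1$. With $m_t=\int|x|_S^2\,d\mu_t$, inequality (6) reads

$$
\alpha+\alpha(1-\alpha)m_t\le1+r+o(1+m_t).
$$

Using rational values of $\alpha$, we get

$$
\limsup_t m_t\le\inf_{0<\alpha<1}\Bigl(\frac{1+r}{\alpha}+\frac r{1-\alpha}\Bigr)=v_+ . \tag{7}
$$

Thus $(\mu_t)$ is tight and $\Theta_t=O(A_t)$.

Now take $\alpha=1$. The terms quadratic in $x$ cancel. Since $U^*-S=-U$, the integrand in (6) equals $1+2L\varphi-|\nabla\varphi|_S^2$. Therefore

$$
\limsup_t\int\bigl(2L\varphi-|\nabla\varphi|_S^2\bigr)\,d\mu_t\le r. \tag{8}
$$

Almost surely, (8) holds for a countable family of functions $\varphi$ that is $C^2$-dense among the test functions supported in each ball of integer radius. The integrands are bounded and continuous, so every limit point of $(\mu_t)$ belongs to $\mathcal K_r$. ∎

### 4.2. Proof of Theorem 3.2

We first need a drift that steers the Ornstein–Uhlenbeck process to $\mu$ at mean cost at most $r$. It is constructed in Section 6.

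**Lemma 4.5.** *Let $r>0$ and $\mu\in\mathcal K_r$. There are smooth vector fields $h_j$, numbers $\eta_j>0$, and times $0=s_1<s_2<\cdots$ with $s_{j+1}\ge s_j+1$, with the following properties. Put*

$$
h(s,x)=h_j(x),\qquad c(s,x)^2=|h_j(x)|^2+\eta_j^2\qquad(s_j\le s<s_{j+1}).
$$

*The equation*

$$
dx_s=\bigl(-Ux_s+S^{1/2}h(s,x_s)\bigr)ds+S^{1/2}dw_s,\qquad x_0=0, \tag{9}
$$

*has a pathwise unique global solution. The law of $x_s$ converges to $\mu$ in total variation. Almost surely,*

$$
\frac1s\int_0^s\delta_{x_u}du\Rightarrow\mu,\qquad \frac1s\int_0^s|x_u|_S^2\,du\to\int|x|_S^2\,d\mu,\qquad \frac1s\int_0^sc(u,x_u)^2du\to r .
$$

*If $k=1$, one can also arrange that $\|h_j\|_\infty+\|h_j'\|_\infty+\eta_j+\eta_j^{-1}\le s_j$ for $j\ge2$.*

#### 4.2.1. The feedback

Feedback through a nuisance coordinate is used in [12, 14] to produce large errors. Here it must produce a prescribed drift without losing energy.

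Put $m=d-k$ and $\kappa=r/m$. Let $B$ and $B'$ be independent Brownian motions in $\mathbb R^k$ and $\mathbb R^m$. Define

$$
dY=-\tfrac\kappa2Y\,dt+\sqrt\kappa\,dB',\qquad Y_0=0 .
$$

By the ergodic theorem, $\kappa\int_0^t|Y_u|^2du\sim rt$.

With $h$ and $c$ evaluated at $(A_t,X_t)$, consider the following system, started from zero:

$$
\begin{aligned}
dA&=\kappa\,|Y|^2c^{-2}\,dt,\\
dW&=\sqrt\kappa\,\Bigl(-c^{-2}\,h\,Y^*dB'+c^{-1}|Y|\,(I-c^{-2}hh^*)^{1/2}\,dB\Bigr),\\
dX&=(-UX+S^{1/2}h)\,dA+S^{1/2}dW .
\end{aligned} \tag{10}
$$

We will check that $A$ and $X$ agree with the processes so denoted in Sections 2 and 3. Call $\{t:s_j\le A_t<s_{j+1}\}$ the $j$-th *epoch*. On each epoch the coefficients are locally Lipschitz in $(X,Y)$. The system can therefore be solved, epoch by epoch, up to a lifetime $\zeta$. By construction,

$$
d\langle W\rangle=I\,dA,\qquad d\langle W,Y\rangle\,Y=-h\,dA, \tag{11}
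$$

where $\langle W,Y\rangle$ is the $k\times m$ matrix of mixed brackets.

The process $A$ is strictly increasing, because $Y_t\ne0$ for almost every $t$. By (11) and time change, $W=w\circ A$ for a Brownian motion $w$, on an enlarged space if necessary. By pathwise uniqueness, $X=x\circ A$, where $x$ solves (9). The first equation of (10) gives

$$
\int_0^{A_t}c(s,x_s)^2\,ds=\kappa\int_0^t|Y_u|^2\,du\qquad(t<\zeta). \tag{12}
$$

If $\zeta$ were finite, (12) and Lemma 4.5 would show that $A$, and hence $X$, is bounded on $[0,\zeta)$. This contradicts the definition of the lifetime. So $\zeta=\infty$, and (12) gives $A_t\sim t$.

#### 4.2.2. The martingale

Put $V_t=e^{A_tU}$ and $M'_t=e^{\kappa t/2}Y_t$. The process $M'$ is a martingale, and $I+\langle M'\rangle_t=e^{\kappa t}I$. Starting from zero, define

$$
d\beta=e^{-\kappa t/2}\,VS^{1/2}\,d\langle W,Y\rangle,\qquad dM^\circ=VS^{1/2}dW+\beta\,dM' .
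$$

Then $M=(M^\circ,M')$ is a continuous local martingale in $\mathbb R^d$.

The bracket of $\int VS^{1/2}dW$ has differential $VSV^*dA=d(VV^*)$. Its mixed bracket with $M'$ has differential $e^{\kappa t}d\beta$. Hence

$$
d\langle M^\circ,M'\rangle=d(e^{\kappa t}\beta),\qquad d\langle M^\circ\rangle=d(VV^*+e^{\kappa t}\beta\beta^*),
$$

that is,

$$
Q=I+\langle M\rangle=\begin{pmatrix}I&\beta\\0&I\end{pmatrix}\begin{pmatrix}VV^*&0\\0&e^{\kappa t}I\end{pmatrix}\begin{pmatrix}I&0\\\beta^*&I\end{pmatrix}. \tag{13}
$$

It follows that

$$
P=(VV^*)^{-1},\qquad -\log\det P=A,\qquad \tau_t=A_t+rt,\qquad \xi=(VV^*)^{-1}(M^\circ-\beta M').
$$

By (11),

$$
d(M^\circ-\beta M')=VS^{1/2}dW-d\beta\,M'=VS^{1/2}(dW+h\,dA)=d(VX).
$$

Thus $V^*\xi=X$.

Finally, change time by the inverse of $A$. The martingale remains continuous, and now $A_t=t$, $X_t=x_t$ and $\tau_t\sim(1+r)t$. The conclusions follow from Lemma 4.5. ∎

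### 4.3. Proof of Theorem 3.3

The upper bound is (7). The lower bound follows from Theorem 3.1, Lemma 4.1 and the lower semicontinuity of $\mu\mapsto\int|x|_S^2d\mu$.

The law $\mathcal N(0,vI)$ satisfies (2) with $h(x)=\frac{v-1}{2v}S^{1/2}x$. For this law, $\int|h|^2d\mu=(v-1)^2/(4v)$, which is at most $r$ exactly when $v\in[v_-,v_+]$. Theorem 3.2 then shows that each such $v$ is attained.

If $r=0$, then $\mathcal K_0=\{\gamma\}$ and $v_\pm=1$. So $\mu_t\Rightarrow\gamma$ and $\int|x|_S^2d\mu_t\to\int|x|_S^2d\gamma$. These two convergences imply $\int xx^*d\mu_t\to I$. ∎

### 4.4. Proof of Corollary 3.4

Let $F=2L\varphi-|\nabla\varphi|_S^2$ with $\varphi\in C_c^\infty$. Apply Lemma 4.4 to $G=-\log\det P-a$. Together with (8), this gives

$$
\limsup_t\frac1{a_t}\int_0^tF(X_{s-})\,da_s\le r .
$$

The function $F$ is bounded, and $\mathbb EF(X_{s-})\to\int F\,d\mu$. Fatou's lemma yields $\int F\,d\mu\le r$, so $\mu\in\mathcal K_r$. The converse is contained in Theorem 3.2. ∎

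## 5. Application: least squares under adaptive sampling

### 5.1. Proof of Theorem 1.1

**Necessity.** Start the martingale $M_n=\sum_{i\le n}\Phi_i\varepsilon_i$ at the first time when $Q_n$ is invertible, and take $k=1$. By (R2), $A_n\sim\log n$ and $\tau_n\sim d\log n$. So (H1) holds with $r=d-1$.

Put $\ell_n=\Phi_n^*Q_n^{-1}\Phi_n$. Then $\Delta A_n\le\Delta\tau_n=-\log(1-\ell_n)\to0$, and $\sum_{i\le n}\ell_i^{1+\delta/2}=o(\tau_n)$. So (H2) holds.

We have $Z_n=(nP_n)^{1/2}X_n$ with $nP_n\to1$. Apply Lemma 4.4 to $G_n=-\log(nP_n)$. It shows that $\int F\,d\lambda_n-\int F\,d\mu_n\to0$ for $F\in C_c^\infty$ and for $F(x)=x^2$. Theorem 3.1 and (1) now give the last assertion of the theorem, and the implication 2 ⇒ 1. Taking expectations as in Section 4.4 gives 3 ⇒ 1.

**Sufficiency.** We discretize the martingale of Section 4.2, taken before the final time change, with $k=1$ and $r=m=d-1$. Thus $\kappa=1$.

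*Regularity of the coefficients.* Call a function $F$ *tame* if $|F(t)|\le e^{o(t)}$ and

$$
|F(t')-F(t)|\le e^{o(t)}|t'-t|^{1/3}
$$

whenever $t\le t'\le t+1$ lie in the same epoch. Sums and products of tame functions are tame. So are the real powers of a tame function bounded below by $e^{-o(t)}$.

By the Brownian modulus of continuity, $w$ and $Y$ are bounded and $\frac13$-Hölder on $[t,t+1]$, with constants polynomial in $t$. By (9) and the last assertion of Lemma 4.5, the same is true of $x$. Moreover, $dA/dt$ is polynomially bounded and $A_t\sim t$.

Hence $X$, $h$, $c^{-1}$ and $e^{(A_t-t)/2}$ are tame. So is $\beta$, because $d\beta/dt=-e^{(A_t-t)/2}c^{-2}hY^*$. Therefore $dM=e^{t/2}F_t\,d(B,B')$ with a tame matrix $F$. By (13), all eigenvalues of $Q_t$ are $e^{t+o(t)}$. Also $|M_t|\le e^{t/2+o(t)}$, since $M^\circ=VX+\beta M'$.

*A new clock.* Put

$$
u=A_t+\int_0^te^{-\sqrt s}\,ds=A_t+2-O\bigl(\sqrt t\,e^{-\sqrt t}\bigr). \tag{14}
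$$

Its derivative is tame and at least $e^{-\sqrt t}$, and $u\sim t$. Write $\bar M_u$ and $\bar Q_u$ for $M$ and $Q$ in this clock. Then $d\bar M_u=\Gamma_u\,d\bar B_u$, where $\bar B$ is a Brownian motion in $\mathbb R^d$ and $e^{-u/2}\Gamma_u$ is a tame function of $u$.

*The regression.* Let $u_0=0$ and $u_i=2+\log(di)$ for $i\ge1$. For $i\ge0$ and $1\le l\le d$, define

$$
\Phi_{di+l}=\sqrt{u_{i+1}-u_i}\;\Gamma_{u_i}e_l,\qquad \varepsilon_{di+l}=\frac{\bar B^l_{u_{i+1}}-\bar B^l_{u_i}}{\sqrt{u_{i+1}-u_i}} ,
$$

where $e_l$ is the $l$-th basis vector. For $0\le l<d$, let $\mathcal F_{di+l}$ be generated by the past at time $u_i$ and by $\varepsilon_{di+1},\dots,\varepsilon_{di+l}$. The regressors are predictable, and each $\varepsilon_n$ is standard Gaussian and independent of $\mathcal F_{n-1}$. Moreover, $|\Phi_n|+|\varepsilon_n|\le n^{o(1)}$. From now on, $M_n$ and $Q_n$ refer to this regression.

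*The discretization error.* Let $\hat\Gamma_u=\Gamma_{u_i}$ on $[u_i,u_{i+1})$. The mesh near $u$ is $O(e^{-u})$. Only $O(u)$ intervals before $u$ contain a change of epoch, and each contributes $e^{o(u)}$ at most to the integral below. Hence

$$
\int_0^u\|\Gamma_v-\hat\Gamma_v\|^2dv\le e^{u/3+o(u)} .
$$

By (F1) and the Cauchy–Schwarz inequality, for $di\le n<d(i+1)$,

$$
|M_n-\bar M_{u_i}|\le n^{1/3+o(1)},\qquad \|Q_n-\bar Q_{u_i}\|\le n^{2/3+o(1)} .
$$

The eigenvalues of $Q_n$ are therefore $n^{1+o(1)}$, and

$$
\|Q_n^{-1}-\bar Q_{u_i}^{-1}\|\le n^{-4/3+o(1)},\qquad \sqrt n\,\bigl|Q_n^{-1}M_n-\bar Q_{u_i}^{-1}\bar M_{u_i}\bigr|\le n^{-1/6+o(1)} .
$$

By (14), the value of $A$ at clock time $u_i$ differs from $\log n$ by less than any power of $1/\log n$, for large $n$. Thus $n(Q_n^{-1})_{11}\to1$, and the model is regular. The polynomial Hölder bound on $x$ gives

$$
\sup_{\log n\le s\le\log(n+1)}|Z_n-x_s|\to0 .
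$$

By Lemma 4.5, assertions 2 and 3 both hold. The second moment of $\lambda_n$ also converges to that of $\mu$. ∎

### 5.2. Bias, quadratic error and coverage

Let $\mathrm{He}_m$ be the monic Hermite polynomial of degree $m$ for the weight $\gamma$, and let $z_m$ be its largest zero. For $q>0$, put $p(q,d)=\min_{\mu\in\mathcal K_{d-1}}\mu([-q,q])$. The minimum exists because $\mathcal K_{d-1}$ is compact and its elements have densities.

**Proposition 5.1.** *In every regular model of dimension $d\ge2$, almost surely:*

1. *$\displaystyle\limsup_n\Bigl|\frac1{\log n}\sum_{i\le n}\frac{Z_i}i\Bigr|\le2\sqrt{d-1}$;*
2. *all limit points of $\displaystyle\frac1{\log n}\sum_{i\le n}\frac{Z_i^2}{i}$ lie between $(\sqrt d-\sqrt{d-1})^2$ and $(\sqrt d+\sqrt{d-1})^2$;*
3. *$\displaystyle\liminf_n\frac1{\log n}\sum_{i\le n}\frac1i\,\mathbf 1_{\{|Z_i|\le q\}}\ge p(q,d)$.*

*Each bound is attained in some regular model with Gaussian noise. Moreover,*

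$$
p(q,d)>0\quad\Longleftrightarrow\quad q>z_{d-1}.
$$

*Proof.* Assertions 2 and 3, and their sharpness, follow from Theorem 3.3 and Section 5.1.

Taking $\varphi(x)=x$ in (2) gives $|\int x\,d\mu|\le2\sqrt{d-1}$ on $\mathcal K_{d-1}$. Equality holds for $\mathcal N(2\sqrt{d-1},1)$, which belongs to $\mathcal K_{d-1}$ by (1). Since second moments are bounded, assertion 1 and its sharpness follow.

Put $m=d-1$ and $g=\mathrm{He}_m$, so that $g''-xg'=-mg$. Integration by parts shows that $f=g\mathbf 1_{(z_m,\infty)}$ satisfies $\int(f')^2d\gamma=m\int f^2d\gamma$. After normalization, $f^2\gamma$ is an element of $\mathcal K_m$ carried by $(z_m,\infty)$. So $p(q,d)=0$ for $q\le z_m$.

Now let $q>z_m$, and let $f\in H^1(\gamma)$ be nonzero and vanish on $[-q,q]$. The function $\rho=g'/g$ is bounded on $[q,\infty)$ and satisfies $\rho'-x\rho+\rho^2=-m$. Integration by parts gives

$$
\int_q^\infty\bigl((f')^2-mf^2\bigr)\,d\gamma=\int_q^\infty(f'-\rho f)^2\,d\gamma .
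$$

The right side vanishes only if $f$ is a multiple of $g$ on $[q,\infty)$. Since $f(q)=0\ne g(q)$, this forces $f=0$ there. The same argument applies on $(-\infty,-q]$. Hence $\int(f')^2d\gamma>m\int f^2d\gamma$. So no element of $\mathcal K_m$ gives mass zero to $[-q,q]$. ∎

**Remarks.**

1. We have $z_1=0$, $z_2=1$, $z_3=\sqrt3\approx1.73$ and $z_4=(3+\sqrt6)^{1/2}\approx2.33$. With $q=1.96$, this gives the threshold $d=5$ of Section 1.2.
2. The general almost sure bound of [14] is $Z_n^2=O(\log n)$. In a regular model, the logarithmic average of $Z_n^2$ is eventually less than $4d$.
3. The extremal designs are randomized and tuned to the true value of $\theta$. They describe the worst case, as is relevant for the level of a test. Their condition numbers are $n^{o(1)}$. We do not claim that the bounds are attained with bounded condition numbers.

## 6. Appendix

We use the Ornstein–Uhlenbeck semigroup $T_u\varphi(x)=\mathbb E\varphi(e^{-uU}x+G_u)$. Here $G_u$ is a centred Gaussian vector with the nondegenerate covariance $\int_0^ue^{-sU}Se^{-sU^*}ds$. The semigroup preserves $\mathcal T$, and

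$$
LT_u\varphi=T_uL\varphi,\qquad \nabla T_u\varphi=e^{-uU^*}T_u\nabla\varphi . \tag{15}
$$

### 6.1. Proof of Lemma 4.1

If (2) holds, completing the square gives $\mathcal E(\mu)\le\int|h|^2d\mu$.

Conversely, let $\mu\in\mathcal K_r$. Let $\chi$ be smooth and concave, with $0\le\chi'\le1$ and $\chi=0$ near $+\infty$. Use the test function $-\frac12\chi(|x|^2/2)$ in the definition of $\mathcal E$. This gives

$$
\int\chi'(|x|^2/2)\,|x|_S^2\,d\mu\le4r+2 .
$$

Letting $\chi'$ increase to $1$ bounds the second moment. Thus $\mathcal K_r$ is tight. It is closed and convex because $\mathcal E$ is a supremum of continuous affine functionals.

By homogeneity in $\varphi$, the inequality $\mathcal E(\mu)\le r$ means that

$$
\Bigl(\int L\varphi\,d\mu\Bigr)^2\le r\int|\nabla\varphi|_S^2\,d\mu . \tag{16}
$$

Cutting off at large radii and using dominated convergence extends (16) to $\mathcal T$. The Riesz representation theorem then provides $h$, and (F3) provides a density.

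For $\varphi=|x|^2/2$ and $v=\int|x|_S^2d\mu$, inequality (16) reads $(1-v)^2\le4rv$. This is $v\in[v_-,v_+]$. If $r=0$, then $\int T_u\varphi\,d\mu$ does not depend on $u$, and letting $u\to\infty$ gives $\mu=\gamma$.

Finally, let $k=1$. If $\mu\in\mathcal K_r$, then (F3) and the finite second moment show that $f=\sqrt{d\mu/d\gamma}$ belongs to $H^1(\gamma)$. For any $f\in H^1(\gamma)$ and $\varphi\in C_c^\infty$,

$$
\int\bigl(\varphi''-x\varphi'-(\varphi')^2\bigr)f^2\,d\gamma=\int(f')^2\,d\gamma-\int(f'+f\varphi')^2\,d\gamma .
$$

Derivatives of test functions are dense in $L^2(f^2\gamma)$, since the integral of a test function can be cancelled by a bump far from the origin. Also $f'=0$ almost everywhere on $\{f=0\}$. Hence $\mathcal E(f^2\gamma)=\int(f')^2d\gamma$, which proves (1). ∎

### 6.2. Proof of Lemma 4.5

**Step 1: smoothing.** We construct probability measures $\pi_j$ with positive densities, and smooth fields $h_j$, with three properties:

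- each pair $(\pi_j,h_j)$ satisfies (2);
- $\pi_j\to\mu$ in total variation, and the second moments converge;
- $\limsup_j\int|h_j|^2d\pi_j\le r$.

Let $\Xi$ have law $\mu$, and let $h$ be given by Lemma 4.1. For $u=1/j$, let $\pi_j$ be the law of $\Xi_u=e^{-uU}\Xi+G_u$, with $G_u$ independent of $\Xi$. Put

$$
h_j(x)=\mathbb E\bigl[S^{-1/2}e^{-uU}S^{1/2}h(\Xi)\ \big|\ \Xi_u=x\bigr].
$$

This is a ratio of Gaussian convolutions, so it is smooth. Applying (2) to $T_u\varphi$ and using (15) gives the first property. The second holds because $\mu$ has a density and a finite second moment. The third follows from Jensen's inequality.

For $k=1$ we make a different choice. Approximate $f=\sqrt{d\mu/d\gamma}$ in $H^1(\gamma)$ by smooth positive functions $f_j$ that are constant outside a compact set and have norm one in $L^2(\gamma)$. Take $\pi_j=f_j^2\gamma$ and $h_j=f_j'/f_j\in C_c^\infty$. The three properties hold again, since multiplication by $x$ is continuous from $H^1(\gamma)$ to $L^2(\gamma)$.

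In both cases, put $\eta_j^2=(r-\int|h_j|^2d\pi_j)^++1/j$. Then $\int(|h_j|^2+\eta_j^2)\,d\pi_j\to r$.

**Step 2: ergodicity.** Consider equation (9) with the fixed field $h_j$. It has a pathwise unique solution up to explosion. By (F3), there is no explosion from almost every starting point, and $\pi_j$ is invariant.

By Girsanov's theorem, the law at a positive time, restricted to non-explosion, is absolutely continuous. The Markov property at small times then excludes explosion from every starting point. Girsanov's theorem now shows that the transition laws are equivalent to Lebesgue measure.

By (F4), the law of this diffusion converges to $\pi_j$ in total variation. By Birkhoff's theorem and absolute continuity, the time averages of continuous $\pi_j$-integrable functions converge almost surely. Both statements hold from every initial law.

**Step 3: concatenation.** Let $(g_i)$ be a convergence determining sequence of nonnegative bounded continuous functions. Put

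$$
\mathcal G_j=\{g_1,\dots,g_j,\ |\cdot|_S^2,\ |h_j|^2+\eta_j^2\}.
$$

Let $l_1=1$. For $j\ge2$, choose $l_j\ge1$ so that the $j$-th diffusion, started from $\pi_{j-1}$, satisfies with probability at least $1-2^{-j}$

$$
\Bigl|\frac1l\int_0^lg(x_u)\,du-\int g\,d\pi_j\Bigr|\le\frac1j\qquad\text{for all } l\ge l_j,\ g\in\mathcal G_j. \tag{17}
$$

Choose inductively $s_j\ge\max(jl_j,\ s_{j-1}+l_{j-1})$, so large that the law of $x_{s_j}$ is within $2^{-j}$ of $\pi_{j-1}$ in total variation. Every sufficiently large $s_j$ will do, so the additional requirement for $k=1$ can be met.

By the Borel–Cantelli lemma, (17) holds for all large $j$ for the $j$-th diffusion started at time $s_j$. The averages over the complete intervals $[s_j,s_{j+1})$ therefore tend to the required limits.

An incomplete interval $[s_j,s)$ is covered by (17) if $s-s_j\ge l_j$. Otherwise it contributes $O(l_j)=o(s_j)$ to each integral, because the functions are nonnegative. This proves the three almost sure limits.

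Finally, let $s\in[s_j,s_{j+1}]$. Since $\pi_j$ is invariant for the $j$-th diffusion, the total variation distance between the law of $x_s$ and $\pi_j$ is at most $2^{-j}+\|\pi_{j-1}-\pi_j\|_{TV}$. This tends to zero, and $\pi_j\to\mu$. ∎

## References

1. B. Bercu, P. Cénac, G. Fayolle, On the almost sure central limit theorem for vector martingales: convergence of moments and statistical applications, *J. Appl. Probab.* 46 (2009); arXiv:0812.3528.
2. V. I. Bogachev, M. Röckner, Regularity of invariant measures on finite and infinite dimensional spaces and applications, *J. Funct. Anal.* 133 (1995).
3. G. A. Brosamler, An almost everywhere central limit theorem, *Math. Proc. Cambridge Philos. Soc.* 104 (1988).
4. F. Chaabane, Version forte du théorème de la limite centrale fonctionnel pour les martingales, *C. R. Acad. Sci. Paris* 323 (1996).
5. F. Chaabane, A. Kebaier, Théorèmes limites avec poids pour les martingales vectorielles à temps continu, arXiv:math/0603492.
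6. F. Chaabane, F. Maâouia, A. Touati, Généralisation du théorème de la limite centrale presque-sûr pour les martingales vectorielles, *C. R. Acad. Sci. Paris* 326 (1998).
7. F. Chen, J. Qian, A. Rakhlin, N. Zhivotovskiy, Self-normalized martingales and uniform regret bounds for linear regression, arXiv:2605.01628.
8. M. D. Donsker, S. R. S. Varadhan, Asymptotic evaluation of certain Markov process expectations for large time, I, *Comm. Pure Appl. Math.* 28 (1975).
9. J. L. Doob, Asymptotic properties of Markoff transition probabilities, *Trans. Amer. Math. Soc.* 63 (1948).
10. M. K. Heck, F. Maaouia, The principle of large deviations for martingale additive functionals of recurrent Markov processes, *Electron. J. Probab.* 6 (2001), no. 8.
11. J. Jacod, A. N. Shiryaev, *Limit Theorems for Stochastic Processes*, 2nd ed., Springer, 2003.
12. K. Khamaru, Y. Deshpande, T. Lattimore, L. Mackey, M. J. Wainwright, Near-optimal inference in adaptive linear regression, arXiv:2107.02266.
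13. A. Kulik, M. Scheutzow, A coupling approach to Doob's theorem, *Rend. Lincei Mat. Appl.* 26 (2015).
14. T. L. Lai, C. Z. Wei, Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems, *Ann. Statist.* 10 (1982).
15. D. Lépingle, Sur le comportement asymptotique des martingales locales, *Séminaire de Probabilités XII*, Springer, 1978.
16. M. A. Lifshits, Almost sure limit theorem for martingales, in *Limit Theorems in Probability and Statistics II*, János Bolyai Math. Soc., 2002.
17. L. Lin, M. Ying, S. Ghosh, K. Khamaru, C.-H. Zhang, Statistical limits of adaptive linear models: low-dimensional estimation and inference, arXiv:2310.00532.
18. P. March, T. Seppäläinen, Large deviations from the almost everywhere central limit theorem, *J. Theoret. Probab.* 10 (1997).
19. P. Schatte, On strong versions of the central limit theorem, *Math. Nachr.* 137 (1988).
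20. D. Trevisan, Well-posedness of multidimensional diffusion processes with weakly differentiable coefficients, *Electron. J. Probab.* 21 (2016).
21. C. Z. Wei, Adaptive prediction by least squares predictors in stochastic regression models with applications to time series, *Ann. Statist.* 15 (1987).
22. J. Whitehouse, Z. S. Wu, A. Ramdas, Time-uniform self-normalized concentration for vector-valued processes, arXiv:2310.09100.
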